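# THE MINIMAL PENALTY FOR EXTENDED BIC IN SPARSE GLM WITH ARBITRARY SPURIOUS FEATURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The extended Bayes information criterion (EBIC) is known to be selection consistent in generalized linear models when the causal features are few and the remaining features are well conditioned. We determine the penalty it needs when the number $d$ of causal features grows and nothing is assumed about the other $P-d$ features or about the size of the candidate models. The minimal penalty per feature is $2\log P+B^2$, where $B$ is an explicit function of the leverages of the true model and the skewness of the responses. For balanced leverages, the usual EBIC remains valid for $d=o(\sqrt{n\log P})$, and beyond this order it can fail for every value of its tuning constant. A cubic penalty restores consistency almost up to $d=n^{2/3}$, past which no penalty on model size can guarantee it. The main tool is a Wilks-type inequality with sharp exponent that allows many nuisance parameters, exact collinearity and separation.

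*Key words and phrases:* Collinearity, extended Bayes information criterion, generalized linear model, leverage, minimal penalty, selection consistency, Wilks phenomenon.

## 1. Introduction

A study that records a very large number $P$ of features on $n$ subjects has little control over the features that turn out to be irrelevant. We call them *spurious*. They may duplicate one another, be supported on a few subjects, or separate part of the sample. The number $d$ of causal features may also be large. One would like to know how heavily the likelihood must be penalized for the causal features, and no others, to be selected in these circumstances.

In the normal linear model the critical penalty is about $2\log P$ per feature; see Birgé and Massart (2007) on minimal penalties. The EBIC of Chen and Chen (2008) charges $\log n+2\gamma\log P$, and Luo and Chen (2013a) proved its consistency in that model for $d\log P=o(n)$.

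Chen and Chen (2012) carried EBIC over to generalized linear models (GLM), with the threshold $\gamma>1-\log n/(2\log P)$. They bounded the size of the candidate models by a fixed or slowly growing $K$. They also imposed an eigenvalue condition that fails as soon as two spurious features are collinear. They expected this condition to be unnecessary and left the question open.

Later work lets $d$ grow but keeps regularity conditions on the spurious features; see Fan and Tang (2013), Luo and Chen (2013b), and Barber and Drton (2015). For the closely related Bayesian procedures, Lee, Chae and Martin (2025) require $d^3\log P=o(n)$. In logistic and Poisson regression, Li and Lu (2026) require $d^2\log P=o(n)$ and $d^3=o(n\log P)$. Chardon, Pathak and Zhivotovskiy (2026) bound the logistic likelihood ratio for all designs and parameters. Their bound concerns a simple null hypothesis, so it grows with the full dimension of the model. Selection needs a bound governed by the number of *added* features.

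We prove such a bound. Let $H$ be the sum of the squared leverages of the true model, which is of order $d^2/n$ in balanced designs. Simultaneously for all $k$ and all sets of $k$ spurious features, whatever these features are, adding them lowers the deviance by at most
$$2k\log P+B^2+o_p(k\log P+H).$$
Here $B^2=O(H)$ is explicit, and the bound is attained at $k=1$. This removes both the eigenvalue condition and the bound $K$. It also shows that the threshold for $\gamma$ is in general not the one found in the linear model. When $H=O(\log P)$, it is
$$\gamma^*=1-\frac{\log n}{2\log P}+\frac{B^2}{2\log P}.\tag{1.1}$$

The last term is an incidental parameter effect in the sense of Neyman and Scott (1948). The first-order bias behind it is classical (Cox and Snell (1968), McCullagh and Tibshirani (1990)). So is the role of $d^2/n$ in inference on one regular parameter (Portnoy (1988), Andresen and Spokoiny (2014), Lin et al. (2024)). Our contribution is to prove that this bias is the only addition to the Gaussian penalty. This holds even over models whose likelihood is far from quadratic and whose maximum likelihood estimate (MLE) does not exist.

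Section 2 gives the setting and the likelihood ratio inequality. Section 3 treats the consistency of EBIC and its converse. Section 4 works out an example, and the proofs are in the Appendix.

## 2. The Sparse GLM and Its Likelihood Ratios

Let $y_1,\dots,y_n$ be independent, with densities
$$f(y;\theta_i)=\exp\{\theta_iy-b(\theta_i)\}$$
from a fixed nondegenerate exponential family. We set $b=\infty$ outside the natural parameter space $\Theta$. The features are $P\ge n$ nonrandom vectors in $\mathbb R^n$, and the link is canonical. For a set $s$ of features, let $\nu(s)$ be its size and $V(s)$ its linear span, and put
$$l_n(s)=\sup_{\vartheta\in V(s)}\sum_{i=1}^n\{y_i\vartheta_i-b(\vartheta_i)\}.$$
The supremum need not be attained. The set $s_0$ of causal features consists of $d\geq1$ linearly independent vectors, the columns of $X_0$. The true parameter vector $\theta$ lies in $V_0=V(s_0)$. Everything except the family may depend on $n$.

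Write $\sigma_i^2=b''(\theta_i)$, $\kappa_i=b'''(\theta_i)$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$, and let $\rho_i=\kappa_i/\sigma_i^3$ be the skewness of $y_i$. Let
$$Q=X_0(X_0^\top\Sigma X_0)^{-1}X_0^\top,\qquad \Pi=\Sigma^{1/2}Q\Sigma^{1/2}.$$
The leverages of the true model are $h_i=\Pi_{ii}$. Define
$$h=\max_ih_i,\qquad H=\sum_{i=1}^nh_i^2,\qquad B=\tfrac12\big\|(\mathrm{Id}-\Pi)(\rho_1h_1,\dots,\rho_nh_n)^\top\big\|.$$
To first order, $B$ is the length of the mean of the standardized residual vector of the true model. Clearly $B^2\le H\max_i\rho_i^2/4$, and $B=0$ for normal responses. We use two conditions.

**A1.** All $\theta_i$ lie in a fixed compact interval $J$ in the interior of $\Theta$.

**A2.** As $n\to\infty$, $h(1+H)\log^2n\to0$.

**Remark.** Neither condition involves the spurious features or bounds $P$ from above. Compactness is also assumed in Lemma 1 of Chen and Chen (2012). It restricts the true parameters only, not the fitted ones. Call the true model *balanced* if $h=O(d/n)$. This holds when the causal features are bounded and the eigenvalues of $X_0^\top X_0/n$ are bounded away from zero. For balanced models $H\asymp d^2/n$, and A2 amounts to $d^3\log^2n=o(n^2)$.

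**Theorem 1.** *Assume A1 and A2, and fix $0<\epsilon<1$. For $s\supsetneq s_0$ write $k=\nu(s)-d$.*

*(a) For all large $n$ there is an event $G$, depending only on the responses and the true model, such that $\Pr(G)\ge1-\epsilon$ and*
$$\Pr\{G,\ l_n(s)-l_n(s_0)>B^2/2+t\}\le e^{-(1-\epsilon)t}$$
*for every choice of spurious features, every $s\supsetneq s_0$ and every $t\ge\max(k\log n,\epsilon H)$.*

*(b) With probability tending to one, simultaneously for all $s\supsetneq s_0$,*
$$2\{l_n(s)-l_n(s_0)\}\le(2+\epsilon)k\log P+B^2+\epsilon H.$$

## 3. The EBIC and Its Minimal Penalty

The criterion is
$$\mathrm{EBIC}(s)=-2l_n(s)+\lambda\nu(s),\qquad\lambda=\log n+2\gamma\log P,$$
where $\gamma$ may depend on $n$. Let $\mathcal A$ be any collection of candidate models that contains $s_0$, for example all $2^P$ subsets.

Models that omit causal features can be excluded only if they are at some distance from the truth. Put
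$$N(a)=\sum_{i=1}^n\min(a_i^2,1),\qquad\Delta(s)=\inf_{\vartheta\in V(s)}N(\vartheta-\theta).$$
For $\vartheta\in\Theta^n$, $N(\vartheta-\theta)$ is comparable to the sum of the squared Hellinger distances between the response distributions. For a constant $D$, our identifiability condition is as follows.

**A3.** $\Delta(s)\ge D\lambda\,\nu(s_0\setminus s)$ for all $s\in\mathcal A$ with $\nu(s\setminus s_0)\le D\,\nu(s_0\setminus s)$.

**Remark.** Condition A3 depends only on spans, so it permits collinear spurious features. For fixed $K$ and $\gamma$ it follows from the conditions of Chen and Chen (2012), which give $\Delta(s)\ge cn^{1/2}$ for $s\not\supset s_0$ and $\lambda=o(n^{1/3})$.

For growing $d$, let $X$ be the full design. Suppose that for each $(D+1)d$-sparse $\beta$, a fixed fraction of the entries of $X\beta$ are at least $c\|\beta\|$ in modulus. Then $\Delta(s)\ge c'n\min\{\nu(s_0\setminus s)\beta_{\min}^2,1\}$, where $\beta_{\min}$ is the smallest modulus of a causal coefficient. So A3 holds once $n\beta_{\min}^2/\lambda$ and $n/(d\lambda)$ exceed a constant.

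**Theorem 2.** *Assume A1 and A2, and suppose that for a fixed $0<\epsilon<1$,*
$$\lambda\ge(2+\epsilon)\log P+B^2+\epsilon H.\tag{3.1}$$
*Then, for arbitrary spurious features,*
$$\Pr\Big\{\min_{s\supsetneq s_0}\mathrm{EBIC}(s)\le\mathrm{EBIC}(s_0)\Big\}\to0.\tag{3.2}$$
*There is a constant $D$, depending only on $b$, $J$ and $\epsilon$, such that under A3 also*
$$\Pr\Big\{\min_{s\in\mathcal A,\ s\not\supset s_0}\mathrm{EBIC}(s)\le\mathrm{EBIC}(s_0)\Big\}\to0.\tag{3.3}$$

The penalty in (3.1) is minimal for each true model, not just for a least favorable one.

**Theorem 3.** *Take any sequence of true models satisfying A1 and A2, and let $\log P=o(\sqrt n)$. Suppose that for a fixed $\epsilon>0$,*
$$\lambda\le(2-\epsilon)\log P+B^2-\epsilon H.$$
*Then there are $P-d$ spurious features for which the probability in (3.2) tends to one.*

When $H=O(\log P)$, Theorems 2 and 3 give the threshold (1.1). Consider in particular a balanced model with $\log P=O(n^\kappa)$ for some $\kappa<1/3$, the range of Chen and Chen (2012). Their threshold is then correct for all $d=o(\sqrt{n\log P})$, with no eigenvalue condition on the spurious features and no bound $K$.

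For larger $d$ the penalty can be corrected without knowing $d$.

**Corollary 1.** *Assume A1 and A2, $H\le C_0d^2/n$ and $\lambda\ge(2+\epsilon)\log P$. Let $A$ be a constant with $3A\ge C_0(\epsilon+\max_i\rho_i^2/4)$, and let A3 hold with $\lambda$ replaced by $\lambda^*=\lambda+3Ad^2/n$. Then the minimizer over $\mathcal A$ of*
$$\mathrm{EBIC}(s)+A\,\nu(s)^3/n$$
*equals $s_0$ with probability tending to one.*

Indeed, $\lambda^*$ satisfies (3.1). By convexity, the new penalty of $s$ minus that of $s_0$ is at least $\lambda^*\{\nu(s)-d\}$, so Theorem 2 applies.

**Remark.** Theorem 3 concerns the worst spurious features, and a particular design may need a smaller penalty. We do not treat noncanonical links, unknown dispersion, or the cost of the search over models.

## 4. An Example

The term $B^2$ is present even in orthogonal designs with strong signals. Consider logistic regression, and divide the sample into $d$ blocks of even size $n/d$. Let $z_i=1$ on one half of each block and $z_i=2$ on the other. The $j$th causal feature $x_j$ equals $z$ on block $j$ and zero elsewhere. All causal coefficients are one, so $\theta=z$.

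One spurious feature, $x_*$, equals $2$ where $z_i=1$ and $-1$ where $z_i=2$. These $d+1$ features are mutually orthogonal. The remaining features are arbitrary.

Here $h_i$ is a constant multiple of $\sigma_i^2z_i^2d/n$. We would have $B=0$ only if $\rho_ih_i$ were proportional to $\sigma_iz_i$, that is, if $z_i\kappa_i/\sigma_i^2=-z_i\tanh(z_i/2)$ were constant. Hence $B^2=c_*d^2/n$ for a numerical constant $c_*>0$.

**Theorem 4.** *In this example, let $d\log n=o(n)$.*

*(a) If $d/\sqrt{n\log P}\to\infty$, then for every fixed $\gamma$, $\mathrm{EBIC}(s_0\cup\{x_*\})<\mathrm{EBIC}(s_0)$ with probability tending to one.*

*(b) If $d/n^{2/3}\to\infty$, then with probability tending to one some model $s$ of size $d$ has $l_n(s)>l_n(s_0)$. Hence no criterion of the form $-2l_n(s)+\mathrm{pen}(\nu(s))$ is selection consistent.*

These failures are not caused by poor identifiability. Suppose the remaining features are copies of $x_*$. Then $\Delta(s)\ge\nu(s_0\setminus s)\,n/(2d)$, and since $\Delta\le n$ always, no design has separation of larger order per omitted feature. If also $\log P=O(n^\kappa)$ with $\kappa<1/3$, our results give three regimes.

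| Number of causal features | Penalized likelihood |
|---|---|
| $d\ll\sqrt{n\log P}$ | EBIC is consistent with the usual $\gamma$ |
| $\sqrt{n\log P}\ll d\ll(n/\log n)^{2/3}$ | EBIC fails for every fixed $\gamma$; the cubic penalty is consistent |
| $n^{2/3}\ll d\ll n/\log n$ | every penalty on model size fails |

## A. Appendix

Constants $c,C>0$ depend only on $b$ and $J$. Inner products, orthogonality and $\|\cdot\|$ are Euclidean, and $\|a\|_\sigma^2=a^\top\Sigma a$. The vector $a_I$ agrees with $a$ on the index set $I$ and is zero elsewhere. Put $\xi_i=y_i-b'(\theta_i)$ and
$$\psi_i(v)=b(\theta_i+v)-b(\theta_i)-b'(\theta_i)v,\qquad L_i(v)=\xi_iv-\psi_i(v).$$
Then $\Psi(a)=\sum\psi_i(a_i)$ is the cumulant generating function of $\xi$, and $L(a)=\sum L_i(a_i)$ is the log likelihood ratio of $\theta+a$ to $\theta$. By A1, $c\le\sigma_i^2\le C$ and $Ee^{c|\xi_i|}\le C$. Also
$$|v_i|\le C\sqrt h\,\|v\|\quad\text{for }v\in V_0.\tag{A.1}$$

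Let $S=\mathrm{Id}-\Sigma Q$. This is a projection onto $V_0^\perp$, and $\|S\|,\|Q\|\le C$. Define
$$u=Q\xi,\quad r=S\xi,\quad q_i=\tfrac12\kappa_iQ_{ii},\quad\chi_i=\tfrac12\kappa_i(u_i^2-Q_{ii}),\quad m=-Sq,\quad\tilde m=\Sigma^{-1}m.$$
Then $\|\tilde m\|_\sigma=B$, $\|q\|\le C\sqrt H$, and $\|\tilde m\|_\infty\le C(h+\sqrt{hH})\to0$.

### A.1. Four lemmas and their proofs

Let $\alpha_n=C\sqrt{h\log n}$. For a constant $R\ge1$, let $G$ be the event that
$$\|\xi\|_\infty\le C\log n,\quad\|u\|_\infty\le\alpha_n,\quad\sum u_i^4\le RH,\quad|\langle r-S\chi,\tilde m\rangle|\le\sqrt{RH}.$$

**Lemma 1.** *Under A1 and A2, $\Pr(G)\ge1-C/R-o(1)$, and the following hold for large $n$.*

*(a) On $G$, the MLE $\hat\theta=\theta+\hat u$ in $V_0$ exists and $\|\hat u\|_\infty=o(1)$. With $\hat r=y-b'(\hat\theta)$,*
$$\hat u=u-Q(q+\chi+e),\qquad\hat r=r+m-S\chi-Se,\tag{A.2}$$
*where $\|\chi\|\le C\sqrt{RH}$ and $\|e\|=o(\sqrt H)$.*

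*(b) Fix $\eta>0$. For all $t\ge1$ and all subspaces of dimension at most $t$, the probability that $G$ holds and the projection of $\chi$ on the subspace is longer than $\eta\sqrt t$ is at most $2e^{-2t}$.*

**Proof.** We have $\sum_jQ_{ij}^2\le Ch_i$ and $|Q_{ij}|\le Ch$. Bernstein's inequality handles the first two requirements of $G$, and $Eu_i^4\le Ch_i^2$ handles the third.

For a unit vector $g$, $\langle\chi,g\rangle$ is the centered quadratic form in $\xi$ with matrix $F=Q\operatorname{diag}(\kappa_ig_i/2)Q$. Its Frobenius norm satisfies
$$\|F\|_{\rm F}^2\le C\sum_{i,j}|g_ig_j|(Q^2)_{ij}^2\le C\max_i(Q^4)_{ii}\le Ch.\tag{A.3}$$
So $\langle r-S\chi,\tilde m\rangle$ has mean zero and variance at most $CH$, which handles the fourth.

(a) Take $v\in V_0$ with $\|v\|=C_1\sqrt{RH}$. By (A.1) and A2, $\|v\|_\infty\to0$. Since $\xi-\Sigma u\perp V_0$,
$$L(u+v)-L(u)\le C\Big(\sum u_i^4\Big)^{1/2}\|v\|-c\|v\|^2<0$$
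when $C_1$ is large. By concavity the maximizer $\hat u$ exists and $\|\hat u-u\|\le C_1\sqrt{RH}$. Hence $\|\hat u\|_\infty=o(1)$.

Define $e$ by $\nabla\Psi(\hat u)=\Sigma\hat u+q+\chi+e$. Taylor's formula gives
$$|e_i|\le C(|u_i|+|\hat u_i|)|\hat u_i-u_i|+C|u_i|^3,$$
so $\|e\|=o(\sqrt H)$. Apply $Q$ and $S$ to $\hat r=\xi-\nabla\Psi(\hat u)$. Since $\hat r\perp V_0$, this gives (A.2).

(b) By the bound on $\|\chi\|$, we may assume $t\le CRH/\eta^2$. Given $\|\xi\|_\infty\le C\log n$, the $\xi_i$ are independent with squared sub-Gaussian norms at most $C\log n$, and their first two moments change by $O(n^{-5})$. The Hanson–Wright inequality (Rudelson and Vershynin (2013)) and (A.3) give, for unit $g$,
$$\Pr\{G,\ |\langle\chi,g\rangle|>Ct\sqrt h\log n\}\le2e^{-4t}.$$
By A2, $t\sqrt h\log n=o(\sqrt t)$. Take a union over a $1/2$-net of the unit sphere of the subspace, which has at most $5^t$ points. ∎

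The next lemma gives sharp Gaussian tails on $G$ at no cost in $d$.

**Lemma 2.** *There is $c_0>0$ such that the following holds for fixed $0<\eta\le1/2$ and large $n$. If $g$ vanishes on $I$ and $\|g\|_\infty\le c_0\eta$, then for all real $x$,*
$$\Pr\{G,\ \langle r,g\rangle-\tfrac12\|g\|_\sigma^2\ge x\mid\xi_I\}\le\exp\{-(1-\eta)x+\alpha_n\|\xi_I\|_1\}.$$
*Also, $\Pr\{G,\ \langle u,g\rangle\ge x\}\le e^{-cx^2}$ for every unit vector $g$ and every $x\geq0$.*

**Proof.** We use the Chernoff bound for convex sets (Csiszár (1984)). If $Z$ has cumulant generating function $\Phi$ and $\mathcal C$ is closed and convex, then
$$\Pr(Z\in\mathcal C)\le\exp\Big[-\inf_{z\in\mathcal C}\sup_p\{\langle z,p\rangle-\Phi(p)\}\Big].$$

Given $\xi_I$, the requirements $\|u\|_\infty\le\alpha_n$ and $\langle r,g\rangle-\|g\|_\sigma^2/2\ge x$ define a closed convex set of values of $\xi_{I^c}$. At any point of this set, put $p=g+u_{I^c}$ and $\tau=1-\eta$. For small $c_0$ we have $\Psi(\tau p)\le\tau\|p\|_\sigma^2/2$. Since $\langle\xi,u\rangle=\|u\|_\sigma^2$,
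$$\langle\xi,\tau p\rangle-\Psi(\tau p)\ge\tau\big\{\langle r,g\rangle-\tfrac12\|g\|_\sigma^2+\tfrac12\|u\|_\sigma^2-\langle\xi,u_I\rangle\big\}.$$
This proves the first claim.

With $I$ empty and $p=u$, the same calculation bounds the exponent below by $c\|u\|^2$ on $\{\|u\|_\infty\le\alpha_n\}$. This proves the second. ∎

The third lemma deals with arbitrary spurious features. It confines the coordinates on which the likelihood is not quadratic to one of a few small sets. The leave-one-out count in its proof follows Cohen et al. (2015). A related localization of large coordinates appears in Clarkson, Wang and Woodruff (2019). What we need here is that the bounds do not involve $d$.

**Lemma 3.** *Let $h\log^2n\to0$, and fix $\delta,\eta\in(0,1]$. There is $M$ such that the following holds for large $n$. Let $V\supset V_0$ be any subspace of dimension at most $d+k$, with $k\geq1$, and let $t\ge k\log n$. Then there is a family $\mathcal I$ of at most $e^{\eta t}$ index sets, each of size at most $Mt$, such that every $a\in V$ with $N(a)\le t$ satisfies $\|a_{I^c}\|_\infty\le\delta$ for some $I\in\mathcal I$.*

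**Proof.** For an index set $T'$, define
$$I_1(T')=\{i:|v_i|>\|v_{T'}\|\text{ for some }v\in V\}.$$
Let $T$ contain each index independently with probability $p=\eta'/\log n$, where $\eta'$ is a small constant. Fix $a$ with $N(a)\le t$. Put $\Lambda=\{i:|a_i|>1\}$ and $T'=T\setminus\Lambda$. Then $|\Lambda|\le t$ and $\|a_{\Lambda^c}\|^2\le t$.

We first bound $E|I_1(T')|$. By (A.1), the form $\|v_\Lambda\|^2$ on $V_0$ has trace at most $Cht$. So $\|v_\Lambda\|^2\le\|v\|^2/2$ on a subspace $V_1$ of codimension at most $Cht$ in $V_0$. By the matrix Chernoff inequality (Tropp (2012)), $\|v_{T'}\|^2\ge p\|v\|^2/4$ on $V_1$, except with probability $de^{-cp/h}\le1/n$.

On that event, the orthogonal projector onto $\{v_{T'}:v\in V_1\}$ has diagonal entries at most $Ch/p\le1/4$. The projector onto $\{v_{T'}:v\in V\}$ exceeds it by a projector of rank at most $k+Cht$. Hence at most $4(k+Cht)$ of its diagonal entries exceed $1/2$.

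For $i\in T'$, the $i$th diagonal entry exceeds $1/2$ exactly when $i\in I_1(T'\setminus\{i\})$. The latter event is independent of $\{i\in T\}$, and it is implied by $i\in I_1(T')$. Summing over $i\notin\Lambda$ gives
$$E|I_1(T')|\le t+p^{-1}\{4(k+Cht)+1\}\le M_0t$$
for a constant $M_0$ depending on $\eta'$. By Markov's inequality, with probability at least $1/4$,
$$|T\setminus T'|\le4pt,\qquad|I_1(T')|\le4M_0t,\qquad\|a_{T'}\|^2\le4pt.\tag{A.4}$$

We now build a family from $T$ alone. At most $(n+1)^{4pt}$ sets $T'\subset T$ satisfy the first two inequalities in (A.4). For each of them, the coordinates outside $I_1(T')$ are linear functionals of $v_{T'}$, $v\in V$, of norm at most one.

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann (1986)) gives the following. Given $n$ functionals of norm at most one, a Euclidean ball of radius $x$ can be divided into at most $\exp(Cx^2\delta^{-2}\log n)$ pieces, on each of which every functional varies by at most $\delta/2$. Divide $\{v\in V:\|v_{T'}\|^2\le4pt\}$ in this way. From each piece that contains a vector $\bar a$ with $N(\bar a)\le t$, choose one such vector, and put
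$$I=I_1(T')\cup\{i:|\bar a_i|>\delta/2\}$$
in the family.

These sets have size at most $(4M_0+4\delta^{-2})t$. There are at most $\exp(C\eta't/\delta^2)\le e^{\eta t/2}$ of them when $\eta'$ is small. Under (A.4), one of them contains $\{i:|a_i|>\delta\}$.

Finally, there are at most $(n+1)^{t/\delta^2}$ possible sets $\{i:|a_i|>\delta\}$. So, with positive probability, the union of $O(t\delta^{-2}\log n)$ independent families serves all of them. This factor is at most $e^{\eta t/2}$ for large $n$, since $t\ge\log n$. ∎

The last lemma is a compactification argument in the manner of Wald (1949).

**Lemma 4.** *For $0<\tau<1$ and $\eta>0$, there are $\zeta>0$ and a finite partition of $\mathbb R$ into intervals $\Gamma_l$, with $\zeta$-neighborhoods $\Gamma_l^+$, such that for all $l$ and all $\theta_i\in J$,*
$$E\sup_{\vartheta\in\Gamma_l^+}\{f(y_i;\vartheta)/f(y_i;\theta_i)\}^\tau\le1+\eta.$$

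**Proof.** The function $\vartheta\mapsto f(y;\vartheta)$ is log-concave and upper semicontinuous. Extend it to $\pm\infty$ by its limits. By Fatou's lemma each $f(\cdot;\vartheta)$ has integral at most one, so the expectation above is at most one for a single $\vartheta$.

The two one-sided Chernoff bounds give
$$\Pr\{\sup_\vartheta f(y_i;\vartheta)/f(y_i;\theta_i)>e^x\}\le2e^{-x}.$$
Also $f(y;\theta_i)\le C\bar f(y)$, where $\bar f$ is the sum of the densities at the two endpoints of $J$. Hence $\sup_\vartheta f(y;\vartheta)^\tau\bar f(y)^{1-\tau}$ is integrable.

By dominated convergence, every point of $[-\infty,\infty]$ has a neighborhood on which the required bound holds uniformly over $J$. Take a finite subcover, and then a sufficiently fine partition with two unbounded intervals and a sufficiently small $\zeta$. ∎

### A.2. Proof of Theorem 1

Choose $R$ so that $\Pr(G)\ge1-\epsilon$ for large $n$. Let $\eta>0$ be small, and put $\tau=1-\eta$ and $\delta=c_0\eta$. Constants $C_\epsilon$ do not depend on $\eta$. A term $o(t)$ is at most $t$ times a null sequence that does not depend on $s$, $t$ or the spurious features.

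Let $V$ be the span of $V(s)$ and $\tilde m$, so that $\dim V\le d+2k$. On $G$, write
$$\hat L(a)=L(\hat u+a)-L(\hat u)=\langle\hat r,a\rangle-\sum\hat\psi_i(a_i),$$
where $\hat\psi_i$ is defined as $\psi_i$ is, with $\hat\theta_i$ in place of $\theta_i$.

*Step 1: localization.* Suppose $l_n(s)-l_n(s_0)>t+B^2/2$. Moving along a ray from the origin, we find $a'\in V$ at which $\hat L(a')=t+B^2/2$ and the radial derivative is nonnegative. Therefore
$$t+B^2/2\ge\sum\{a_i'\hat\psi_i'(a_i')-\hat\psi_i(a_i')\}=\sum\int_0^{a_i'}vb''(\hat\theta_i+v)\,dv\ge cN(a').$$
Since $B^2\le Ct/\epsilon$, the vector $a=a'-\tilde m$ satisfies $N(a)\le t_1:=C_\epsilon t$, where we take $C_\epsilon\ge2$.

Lemma 3, applied at level $t_1$, gives a nonrandom family $\mathcal I$ of at most $e^{\eta t}$ sets of size at most $Mt$. For some $I\in\mathcal I$, $a$ belongs to
$$\mathcal K_I=\{a\in V:\|a_{I^c}\|_\infty\le\delta,\ \|a_{I^c}\|^2\le t_1\}.$$
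Fix $I\in\mathcal I$. For a large constant $M'$, the event $E_I=\{\|\xi_I\|_1\le M't\}$ fails with probability at most $e^{-2t}$. We work on $G\cap E_I$.

*Step 2: removal of the nuisance directions.* The form $\|v_I\|^2$ on $V_0$ has trace at most $ChMt$. So $\|v_I\|\le\|v\|/\log n$ on a subspace $V_1\subset V_0$ of codimension at most $ChMt\log^2n=o(t)$. Let $U=\{w\in V:w_{I^c}\perp V_1\}$. Then $V=V_1\oplus U$ and $\dim U=o(t)$.

Write $a\in\mathcal K_I$ as $v+w$ accordingly. Since $v_{I^c}\perp w_{I^c}$,
$$\|w_{I^c}\|^2\le t_1,\qquad\|v_I\|\le2\sqrt{t_1}/\log n.\tag{A.5}$$
Both $r$ and $S\chi$ are orthogonal to $v$. Moreover $\|S\chi\|=O(\sqrt t)$, and $\|r_I\|^2=O(t\log n)$ because $\|\xi_I\|^2\le\|\xi\|_\infty\|\xi_I\|_1$. So, uniformly on $\mathcal K_I$,
$$\langle r,a_{I^c}\rangle=\langle r,w_{I^c}\rangle+o(t),\qquad\langle S\chi,a_{I^c}\rangle=\langle\chi,S^\top w_{I^c}\rangle+o(t).\tag{A.6}$$
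By Lemma 1(b), the last expression is at most $C_\epsilon\eta t$ in modulus, except with probability $2e^{-2t}$.

*Step 3: splitting the likelihood.* Take $\zeta$ and the $\Gamma_l$ from Lemma 4, with $\eta/M$ in place of $\eta$. Define
$$A_I=\sup_{a\in\mathcal K_I,\ \|z\|_\infty\le\zeta/2}\ \sum_{i\in I}L_i(a_i+z_i),\qquad Z_I=\sup_{a\in\mathcal K_I}\{\langle r,a_{I^c}\rangle-\tfrac12\|a_{I^c}\|_\sigma^2\}.$$
Since $\|\hat u\|_\infty$ and $\|\tilde m\|_\infty$ tend to zero, the indices in $I$ contribute at most $A_I+o(t)$ to $\hat L(a')$.

Outside $I$ we have $\hat\psi_i(a_i')\ge(\sigma_i^2/2-C\delta)a_i'^2$. Completing the square, these indices contribute at most
$$\langle\hat r-m,a_{I^c}\rangle-\tfrac12\|a_{I^c}\|_\sigma^2+\tfrac12B^2+\langle\hat r-m,\tilde m_{I^c}\rangle+C_\epsilon\eta t.$$
By (A.2) and the definition of $G$, $\langle\hat r-m,\tilde m\rangle=O(\sqrt H)+o(H)=o(t)$. Also $\langle\hat r-m,\tilde m_I\rangle=o(t)$, because $\hat r_i-m_i=\xi_i+o(1)$. Applying (A.2) and Step 2 to the first term, we conclude that
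$$t\le A_I+Z_I+C_\epsilon\eta t.\tag{A.7}$$

*Step 4: the term $A_I$.* For $a=v+w\in\mathcal K_I$, label each $i\in I$ as follows. If $|v_i|\le\zeta/2$, use the index $l$ with $\theta_i+w_i\in\Gamma_l$. Otherwise use the index with $\theta_i+a_i\in\Gamma_l$. In both cases $\theta_i+a_i+z_i\in\Gamma_l^+$.

The labels of the first kind are determined by the position of $w$ relative to $O(t)$ hyperplanes in a space of dimension $o(t)$. This leaves $e^{o(t)}$ possibilities. By (A.5), only $o(t)$ of the at most $Mt$ indices are of the second kind, so these indices and their labels can be chosen in $e^{o(t)}$ ways. Summing over all labelings, and using independence and Lemma 4,
$$Ee^{\tau A_I}\le e^{o(t)}(1+\eta/M)^{Mt}\le e^{2\eta t}.\tag{A.8}$$

*Step 5: the term $Z_I$.* We approximate convex sets by polytopes, a device used for likelihood ratios by Kourouklis (1984). Let $x$ run through the boundedly many positive multiples of $\eta t$ up to $Ct_1$. Put $\mathcal K_x=\{a\in\mathcal K_I:\|a_{I^c}\|_\sigma^2\le x\}$.

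The image of $\mathcal K_x$ under $a\mapsto w_{I^c}$ is a bounded symmetric convex set of dimension $o(t)$. An $\eta$-net of this image in its own norm gives a nonrandom set $\mathcal N_x\subset\mathcal K_x$, of size at most $(3/\eta)^{o(t)}$, such that
$$\tau\sup_{\mathcal K_x}\langle r,w_{I^c}\rangle\le\max_{\mathcal N_x}\langle r,w_{I^c}\rangle.$$
Let $Z'$ be the maximum of $\langle r,a_{I^c}\rangle-\|a_{I^c}\|_\sigma^2/2$ over all these nets. For each $a\in\mathcal K_I$, take the smallest $x$ with $a\in\mathcal K_x$ and use (A.6). This gives $\tau Z_I\le Z'+C_\epsilon\eta t$.

Thus (A.7) implies $Z'\ge\tau(t-A_I)-C_\epsilon\eta t$. Both $A_I$ and $E_I$ depend only on $\xi_I$. By Lemma 2, (A.8) and Jensen's inequality, this event and $G\cap E_I$ occur together with probability at most
$$E\exp\{-\tau^2(t-A_I)+C_\epsilon\eta t+o(t)\}\le e^{-t+C_\epsilon\eta t}.$$

Adding the exceptional probabilities and summing over $\mathcal I$ gives the bound $e^{\eta t}(e^{-t+C_\epsilon\eta t}+3e^{-2t})$. A small enough $\eta$ proves (a).

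For (b), apply (a) with any $\epsilon'\le\epsilon/6$ and with $t=(1+\epsilon/2)k\log P+\epsilon H/2$. The probability of failure is at most
$$\epsilon'+\sum_{k\ge1}P^kP^{-(1+\epsilon/4)k}=\epsilon'+o(1),$$
and $\epsilon'$ is arbitrary. ∎

### A.3. Proof of Theorem 2

Write $j=\nu(s_0\setminus s)$ and $k=\nu(s\setminus s_0)$. Apply Theorem 1(b) with $\epsilon/2$, and recall that $B^2\le CH$. There is $\epsilon_1>0$, depending only on $b$, $J$ and $\epsilon$, such that with probability tending to one,
$$2\{l_n(s\cup s_0)-l_n(s_0)\}\le(1-\epsilon_1)k\lambda\quad\text{for all }s.\tag{A.9}$$
Then $\mathrm{EBIC}(s)-\mathrm{EBIC}(s_0)\ge(\epsilon_1k-j)\lambda$. This proves (3.2) and excludes every $s$ with $k>j/\epsilon_1$.

It remains to treat $s\in\mathcal A$ with $j\ge1$ and $k\le j/\epsilon_1$. For these, A3 gives $\Delta=\Delta(s)\ge Dj\lambda$ when $D\geq1/\epsilon_1$. Put $t=\Delta/M_1$. We choose the constant $M_1$ large first, and then $D$. In particular $t\ge\max(k,1)\log n$. We claim that
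$$\Pr\{G,\ N(\vartheta-\hat\theta)\le t\text{ for some }\vartheta\in V(s)\}\le3e^{-t}.\tag{A.10}$$

Apply Lemma 3 to $V(s\cup s_0)$ with $\delta=\eta=1$, and take $M_1\ge2M$. For $I\in\mathcal I$ and $\vartheta\in V(s)$,
$$\|(\vartheta-\theta)_{I^c}\|^2\ge\Delta-|I|\ge\Delta/2.$$
So there is a nonrandom unit vector $g$ that vanishes on $I$, is orthogonal to $V(s)$, and has $\langle g,\theta\rangle\ge\sqrt{\Delta/2}$.

On the event in (A.10), $\|(\vartheta-\hat\theta)_{I^c}\|^2\le t$ for some $I\in\mathcal I$. For the corresponding $g$,
$$-\langle g,\hat u\rangle\ge\sqrt{\Delta/2}-\sqrt t.$$
By (A.2) and Lemma 1(b), $|\langle g,\hat u-u\rangle|\le C(\sqrt H+\sqrt t)$ except with probability $2e^{-2t}$. Since $\Delta\ge D\epsilon H$, it follows that $-\langle g,u\rangle\ge\sqrt\Delta/2$. By Lemma 2, this has probability at most $e^{-c\Delta}\le e^{-2t}$. Summing over the at most $e^t$ sets $I$ proves (A.10).

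For each $j$, at most $(P+1)^{j(1+1/\epsilon_1)}$ models remain, and each has $t\ge2Dj\log P/M_1$. For large $D$, the sum of the bounds (A.10) therefore tends to zero.

The function $\hat\psi_i(v)-2\hat\psi_i(v/2)$ increases with $|v|$ on each side of zero, and is at least $c\min(v^2,1)$. Suppose that $G$ and (A.9) hold and that none of the events in (A.10) occurs. Then for every $\vartheta\in V(s)\cap\Theta^n$, with $a=\vartheta-\hat\theta$,
$$\hat L(a)\le2\hat L(a/2)-cN(a)\le k\lambda-ct.$$
Consequently
$$\mathrm{EBIC}(s)-\mathrm{EBIC}(s_0)\ge2ct-(k+j)\lambda>0$$
for large $D$. The choice of $D$ does not depend on $R$, so letting $R\to\infty$ proves (3.3). ∎

### A.4. Proof of Theorem 3

Let $g_1,\dots,g_{P-d}$ be independent standard normal vectors in $\mathbb R^n$, independent of the responses. Take the spurious features to be
$$w_j=\tilde m+(2\log P/n)^{1/2}\,\Sigma^{-1/2}g_j.$$
Since $\log P=o(\sqrt n)$, Gaussian tail bounds give, uniformly in $j$,
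$$\|w_j\|_\infty=o_p(1),\qquad\|w_j\|_\sigma^2=B^2+2\log P+o_p(H+\log P).$$

By Lemma 1,
$$\langle\hat r,\tilde m\rangle=B^2+O_p(\sqrt H)+o_p(H),\qquad\|\Sigma^{-1/2}\hat r\|^2/n=1+o_p(1).$$
Given the responses, the variables $\langle\hat r,w_j-\tilde m\rangle$ are independent centered normals with variance $\{2+o_p(1)\}\log P$. There are at least $P/2$ of them, because $d\le nh=o(P)$. So their maximum is $\{2+o_p(1)\}\log P$.

At the maximizing index,
$$2\hat L(w_j)=2\langle\hat r,w_j\rangle-\{1+o_p(1)\}\|w_j\|_\sigma^2=2\log P+B^2+o_p(H+\log P).$$
This exceeds $\lambda$ with probability tending to one. By Fubini's theorem, the same holds for a nonrandom choice of the $g_j$. ∎

### A.5. Proof of Theorem 4

Here $h\asymp d/n$ and $H\asymp d^2/n$. As in Lemma 1, $\|u\|_\infty=o_p(1)$ and $\sum u_i^4=O_p(H)$.

The likelihood equations split into one monotone scalar equation for each block. Inverting it gives $\hat u_i=u_i+O(u_i^2)$, uniformly in $i$, with probability tending to one. Hence (A.2) holds with $\|e\|=o_p(\sqrt H)$, whether or not A2 does.

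The entry $m_i$ depends only on $z_i$, and $m\perp V_0$, so $m$ is a multiple of $x_*$. Since $\|m\|\asymp d/\sqrt n$, we have $|\langle m,x_*\rangle|\asymp d$. By (A.2) and (A.3),
$$\langle\hat r,x_*\rangle=\langle m,x_*\rangle+O_p(\sqrt n)+o_p(d).$$
In both parts of the theorem $d/\sqrt n\to\infty$. So $|\langle\hat r,x_*\rangle|\ge cd$ with probability tending to one.

As $b''\le1/4$, we have $\hat L(a)\ge\langle\hat r,a\rangle-\|a\|^2/8$ for all $a$. The choice $a=4\langle\hat r,x_*\rangle x_*/\|x_*\|^2$ gives $\hat L(a)\ge cd^2/n$, which proves (a).

For (b), let $s$ be $s_0$ with $x_1$ replaced by $x_*$. Let $\hat\beta_1=1+o_p(1)$ be the fitted coefficient of $x_1$ in the true model. Then $\hat\theta+a-\hat\beta_1x_1\in V(s)$, and $x_1$ is orthogonal to both $\hat r$ and $a$. Therefore, with probability tending to one,
$$l_n(s)-l_n(s_0)\ge cd^2/n-\hat\beta_1^2\|x_1\|^2/8\ge cd^2/n-Cn/d>0.\qquad∎$$
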